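\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\Q{\mathbb{Q}}
\newcommand\Z{\mathbb{Z}}
\newcommand\GG{\mathcal{G}}
\newcommand\Find{\textup{\textsc{Find}}}
\newcommand\Unique{\textup{\textsc{Unique}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\title{A complete complexity classification of constrained bi-matrix games by their payoff matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
For every pair of rational payoff matrices, we determine the complexity of the constrained bi-matrix games with these payoffs. The input consists of the two strategy polytopes, given as projections of linear systems. Finding a Nash equilibrium is polynomial, CLS-complete or PPAD-complete. Deciding whether the equilibrium is unique is polynomial or coNP-complete. One explicit rank condition, taken with two values of a parameter, separates the easy pairs from the hard ones in both problems. Besides the games of rank one, the tractable games include a new class, which we solve by a winding number argument.
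\end{abstract}

\section{Introduction}

Zero-sum games can be solved by linear programming, even if the strategies are restricted to arbitrary polytopes \cite{Charnes}. For general bi-matrix games, finding a Nash equilibrium is PPAD-complete \cite{CDT}. Much work has therefore gone into conditions on the payoff matrices $A$ and $B$ that make the problem tractable.

The best known conditions concern ranks. Kannan and Theobald \cite{KT} proposed $\rank(A+B)$ as a measure of difficulty. Rank one is polynomial \cite{AGMSS}, also under polytope constraints \cite{GJM}. Rank three is PPAD-hard \cite{Mehta}, and so is rank two (see \cite[Section 6.2]{ADFGSZ}). Unconstrained games are also polynomial if $A$ and $B$ have fixed rank \cite{LMM}. Garg, Jiang and Mehta \cite[Theorem 4]{GJM} need only one of these ranks to be fixed, and they allow polytopes in standard form with a fixed number of equations.

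Feinstein, L\"ohne and Rudloff \cite{FLR} reduce a low-rank game to a small constrained game, whose strategy sets are projections of the original ones. Their reduction applies when the three numbers
\[
\dim(\ran A+\ran B),\qquad \rank(A+tB),\qquad \dim(\ran A^\top+\ran B^\top)
\]
agree. They then compute all extremal equilibria by polyhedral projection. A projected polytope can have exponentially many vertices even in the plane, so this leaves a basic question: for which payoff matrices can constrained games be solved efficiently?

We answer this question for all pairs $(A,B)$, and the answer is expressed by the same three quantities. Call $(A,B)$ \emph{$d$-thin} if at least one of the following holds:
\begin{enumerate}[(T1)]
\item $\rank(sA+tB)<d$ for some real $s,t\ge0$, not both zero;
\item $\rank A=d$ and $\dim(\ran A^\top+\ran B^\top)\le 2d$;
\item $\rank B=d$ and $\dim(\ran A+\ran B)\le 2d$.
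\end{enumerate}
Our main result, Theorem~\ref{thm:main}, states that an equilibrium can be found in polynomial time if $(A,B)$ is $2$-thin. For every other fixed pair, the problem is CLS-complete if $B$ is a positive multiple of $A$, and PPAD-complete if it is not. Likewise, uniqueness of the equilibrium can be decided in polynomial time if $(A,B)$ is $1$-thin, and is coNP-complete for every other fixed pair. In the latter case, the extremal equilibria cannot be listed in output-polynomial time unless $\mathrm P=\mathrm{NP}$.

Unless all of CLS is polynomial, the list (T1)--(T3) is therefore final: no further condition on the payoff matrices alone makes constrained games tractable. The algorithm for (T2) and (T3) is new. On the negative side, the hardness results of \cite{CDT,Mehta}, and that of \cite{GZ} for uniqueness, build payoff matrices to suit the instance. So do the CLS-completeness results for quadratic programs \cite{FGHSqp}, for bilinear programs \cite{APY}, and for quadratic programs with two negative eigenvalues \cite{Cubic}. Here the matrices are prescribed, and they may be as small as $3\times3$.

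The input model matters. Our hardness results concern strategy sets given as projections or, equivalently, sets given by inequalities when $A$ and $B$ may be padded with zeros. They do not apply to unconstrained games of fixed rank, which remain polynomial by \cite{LMM}.

Section~\ref{sec:notation} fixes notation and states the two hard problems from which we reduce. Section~\ref{sec:games} collects general facts on constrained games. Section~\ref{sec:thin} describes the pairs that are not thin. The algorithms are given in Section~\ref{sec:alg}, and the reductions and the main theorem in Section~\ref{sec:hard}. Section~\ref{sec:ex} contains examples.

\section{Notation and preliminaries}\label{sec:notation}

All input data are rational. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $e_j$ for the unit vectors. A quantity is \emph{moderate} if it is at most $2^{\pi(\mathcal L)}$, where $\mathcal L$ is the length of the input and $\pi$ is a fixed polynomial.

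As in \cite{FLR}, a \emph{P-representation} of a polyhedron $S$ is an expression
\begin{equation}\label{eq:prep}
S=\{x\mid \exists \xi:\ Ex+E'\xi\le f\}.
\end{equation}
All polyhedra are given in this form. We use the standard theory of linear programming \cite{Schrijver}. In particular, vertices and optimal values have polynomial length. P-representations of affine images, inverse images, intersections, sums and normal cones can be computed in polynomial time. The same holds for the convex hull of a union of polytopes \cite{Balas}, and for the Euclidean projection $\Pi_S(c)$ of a rational point $c$ onto $S$ \cite{KTK}.

We rely on two hardness results. The first is stated as in \cite[Section 2.2]{Mehta}.

\begin{thm}[Chen and Deng \cite{CD}]\label{thm:CD}
Let $N=2^k-1$, and let a Boolean circuit compute $h:\{0,\dots,N\}^2\to\{(1,0),(0,1),(-1,-1)\}$. Suppose that $h(z)=(0,1)$ if $z_2=0$, that $h(z)=(1,0)$ if $z_1=0<z_2$, and that $h(z)=(-1,-1)$ at all other boundary points. It is PPAD-hard to find a \emph{trichromatic cell}, that is, a unit square at whose corners $h$ takes all three values.
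\end{thm}

The boundary conditions imply
\begin{equation}\label{eq:inward}
z_j=0\ \Rightarrow\ h_j(z)\ge0,\qquad z_j=N\ \Rightarrow\ h_j(z)\le0 .
\end{equation}
A convex combination of only two of the three values has maximum norm at least $1/3$.

A point $y\in[0,1]^2$ is \emph{$\rho$-stationary} for a map $F:[0,1]^2\to\R^2$ if, for $j=1,2$,
\[
F_j(y)>\rho\ \Rightarrow\ y_j=0,\qquad F_j(y)<-\rho\ \Rightarrow\ y_j=1 .
\]

\begin{thm}[{Fearnley, Goldberg, Hollender and Savani \cite[Theorems 4.1, 6.1]{FGHS}}]\label{thm:FGHS}
We have $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. Suppose we are given $\rho,L>0$ and circuits that evaluate $u:[0,1]^2\to\R$ and $\nabla u$ in polynomial time, with the promise that $\nabla u$ is the gradient of $u$ and is $L$-Lipschitz. It is CLS-hard to find a $\rho$-stationary point for $\nabla u$.
\end{thm}

\section{Constrained bi-matrix games}\label{sec:games}

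A constrained bi-matrix game $\GG=(A,B;S,T)$ consists of matrices $A,B\in\Q^{m\times n}$ and nonempty polytopes $S\subseteq\R^m$, $T\subseteq\R^n$. Player 1 chooses $x\in S$ to maximize $x^\top Ay$, and player 2 chooses $y\in T$ to maximize $x^\top By$. The \emph{regret} of a player is the most that the player can gain by deviating. In an \emph{$\varepsilon$-equilibrium} both regrets are at most $\varepsilon$, and in a (Nash) \emph{equilibrium} they vanish.

For a fixed pair $(A,B)$ we consider two problems with input $(S,T)$. The problem $\Find(A,B)$ asks for an equilibrium. The problem $\Unique(A,B)$ asks whether there is exactly one.

We begin with a standard rounding argument; compare \cite{EY}.

\begin{prop}\label{prop:round}
There is an $\varepsilon>0$, with $1/\varepsilon$ moderate, such that an equilibrium of $\GG$ can be computed in polynomial time from any rational $\varepsilon$-equilibrium. If $\GG$ has two equilibria, then it has two of polynomial length.
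\end{prop}

\begin{proof}
With $S$ as in \eqref{eq:prep}, the dual of the best response problem of player 1 has the constraints $E^\top\lambda=Ay$, $E'^\top\lambda=0$, $\lambda\ge0$. The primal and dual constraints of both players together define a polyhedron $W$. Let $k$ be the number of primal inequalities. A selection $\sigma$ picks, for each of them, either its slack or its multiplier. Let $\ell_\sigma$ be the sum of the picked quantities. By complementary slackness, the set of equilibria is the union of the projections of the sets $W\cap\{\ell_\sigma=0\}$. These projections are polytopes whose vertices have polynomial length. This proves the second claim.

Each value $\min_W\ell_\sigma$ is either zero or at least some $\gamma$ with $1/\gamma$ moderate. Extend an $\varepsilon$-equilibrium to a point of $W$ with optimal multipliers. The products of slack and multiplier add up to the sum of the regrets. Picking the smaller factor of each product gives $\ell_\sigma\le k\sqrt{2\varepsilon}$. If this is less than $\gamma$, any minimizer of $\ell_\sigma$ yields an equilibrium.
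\end{proof}

Let $r>0$ bound the norm on $S$. The point
\begin{equation}\label{eq:smooth}
\beta_S(c)=\Pi_S(r^2c/\delta)
\end{equation}
maximizes $c^\top x-\delta|x|^2/(2r^2)$ over $S$. Hence it maximizes $c^\top x$ up to an error $\delta$, and it is $(r^2/\delta)$-Lipschitz in $c$. We define $\beta_T$ in the same way.

\begin{prop}\label{prop:member}
Even if $A$ and $B$ are part of the input, $\Find$ is in PPAD and $\Unique$ is in coNP. If $B$ is a positive multiple of $A$, then $\Find$ is in CLS.
\end{prop}

\begin{proof}
Consider $(x,y)\mapsto(\beta_S(Ay),\beta_T(B^\top x))$ on a cube containing $S\times T$. This map is computable in polynomial time and has a moderate Lipschitz constant. Finding a point that it moves by at most $\delta$ is therefore in PPAD \cite[Proposition 2.2]{EY}. At the image of such a point, the regrets are at most a moderate multiple of $\delta$, so Proposition~\ref{prop:round} applies for small $\delta$. The same proposition shows that $\Unique$ is in coNP.

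Let $B$ be a positive multiple of $A$. Consider the pairs $(x,y)\in S\times T$ whose entries obey the length bound for vertices. If such a pair is not an equilibrium, a player with positive regret moves to the lexicographically largest best response, which is a vertex. This raises $x^\top Ay$ by an amount with moderate reciprocal. Thus $\Find$ is in PLS, and Theorem~\ref{thm:FGHS} applies.
\end{proof}

\section{The structure of the payoff matrices}\label{sec:thin}

From now on $d\in\{1,2\}$. Exchanging the players replaces $(A,B)$ by $(B^\top,A^\top)$, which preserves (T1) and swaps (T2) with (T3). If $(A,B)$ is not $d$-thin, both matrices have rank at least $d$. Up to this exchange, the pair then has one of two types:
\begin{enumerate}[(I)]
\item $\rank A=d$ and $\dim(\ran A^\top+\ran B^\top)\ge2d+1$;
\item $\rank A>d$, $\rank B>d$, and $\rank(B-\lambda A)\ge d$ for all real $\lambda\le0$.
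\end{enumerate}
We show that each type contains a standard pair of matrices.

\begin{prop}\label{prop:I}
For a pair of type (I) there are rational matrices $X$ and $W$ with $d+1$ columns, and $Y$ with $d$ columns, such that
\[
AW=0,\qquad X^\top BW=I_{d+1},\qquad X^\top BY=0,
\]
and the first $d$ rows of $X^\top AY$ form $I_d$.
\end{prop}

\begin{proof}
The image of $\ker A$ under $B$ has dimension $\dim(\ran A^\top+\ran B^\top)-d\ge d+1$. So for generic $X$ the matrix $X^\top B$ maps $\ker A$ onto $\R^{d+1}$, which gives $W$. For generic $X$ the first $d$ rows of $X^\top A$ are also independent. Let $Y_0$ be a right inverse of these rows, and put $Y=Y_0-WX^\top BY_0$.
\end{proof}

\begin{prop}\label{prop:II}
For a pair of type (II) there are rational matrices $X,Y$ with $d$ columns such that
\[
X^\top AY=I_d,\qquad X^\top BY=M=\diag(\mu_1,\dots,\mu_d),\qquad \mu_j>0 .
\]
If $d=2$ and $B$ is not a multiple of $A$, we can achieve $\mu_1\ne\mu_2$.
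\end{prop}

\begin{proof}
If $B=\lambda A$, then $\lambda>0$ and the claim is clear. So let $A$ and $B$ be linearly independent.

Let $d=1$. Suppose that $Ay$ and $By$ are dependent for all $y$, and write $By=\lambda(y)Ay$ whenever $Ay\ne0$. If $Ay$ and $Ay'$ are independent, then considering $y+y'$ gives $\lambda(y)=\lambda(y')$. Since $\rank A\ge2$, it follows that $\lambda$ is constant and $B=\lambda A$, a contradiction. Hence $Ay$ and $By$ are independent for some rational $y$. We choose $x$ with $x^\top Ay=x^\top By=1$.

Let $d=2$. We first find a rational $m\times3$ matrix $U$ such that $(U^\top A,U^\top B)$ is again independent and of type (II). Independence and $\rank U^\top A=\rank U^\top B=3$ hold outside a proper algebraic set. Fix $\lambda\le0$ and let $k=\rank(B-\lambda A)\ge2$. The $3\times k$ matrices of rank at most one have codimension $2(k-1)$. So the matrices $U$ with $\rank U^\top(B-\lambda A)\le1$ have codimension at least two. The union of these sets over $\lambda\le0$ is semialgebraic of codimension at least one, and thus nowhere dense. Therefore $U$ exists. We treat the columns in the same way and multiply by the inverse of the first matrix. We may thus assume that $A=I=I_3$.

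It now suffices to find a rational basis $y_1,y_2,w$ and distinct rationals $\mu_1,\mu_2>0$ with $(B-\mu_jI)y_j\in\R w$ for $j=1,2$. Indeed, we can then take $Y=(y_1,y_2)$ and let $X^\top$ consist of the first two rows of $(y_1,y_2,w)^{-1}$.

If the minimal polynomial of $B$ has degree three, choose $v$ such that $v,Bv,B^2v$ is a basis, and put
\[
\mu_1=1,\quad \mu_2=2,\quad y_1=(B-2I)v,\quad y_2=(B-I)v,\quad w=(B-I)(B-2I)v .
\]
Otherwise the degree is two. The rational canonical form then gives a rational $\mu_1$ with $\rank(B-\mu_1I)=1$, and (II) forces $\mu_1>0$. Let $\mu_2=\mu_1+1$, let $y_2\neq0$ be a vector that is not an eigenvector, and let $w=(B-\mu_2I)y_2$. The plane $\ker(B-\mu_1I)$ does not contain $y_2$. So it contains a vector $y_1$ outside the span of $y_2$ and $w$.
\end{proof}

\section{Computing equilibria for thin pairs}\label{sec:alg}

In this section $A$ and $B$ are part of the input. The symbol $O(\cdot)$ hides moderate factors that depend on the game but not on the accuracy $\delta\in(0,1]$. By Proposition~\ref{prop:round}, it suffices to compute $O(\delta)$-equilibria in time polynomial in the input length and $\log(1/\delta)$.

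The first case is essentially known \cite{AGMSS,GJM}. We include the bisection argument for completeness.

\begin{prop}\label{prop:T1}
Given rational $s,t\ge0$, not both zero, with $\rank(sA+tB)\le1$, an equilibrium can be computed in polynomial time.
\end{prop}

\begin{proof}
If $s=0$, it suffices to solve the game with $B-\delta A$ in place of $B$, which satisfies the assumption with $(s,t)=(\delta,1)$. The case $t=0$ is symmetric. After scaling we may thus assume that $A+B=ab^\top$.

For each $\lambda$, linear programming gives a saddle point of $\Phi_\lambda(x,y)=x^\top Ay-\lambda b^\top y$ on $S\times T$. Start with an interval $[\lambda^-,\lambda^+]$ that contains all values of $a^\top x$ on $S$. Bisect it until $\lambda^+-\lambda^-\le\delta$, keeping saddle points $(x^\pm,y^\pm)$ of $\Phi_{\lambda^\pm}$ with $a^\top x^-\ge\lambda^-$ and $a^\top x^+\le\lambda^+$. Some convex combination $(x,y,\lambda)$ of the two triples satisfies $a^\top x=\lambda$. The duality gap of $\Phi_\lambda$ is convex and is $O(\delta)$ at $(x^\pm,y^\pm)$. So it is $O(\delta)$ at $(x,y)$, where it equals the sum of the regrets.
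\end{proof}

Under (T2), we will be able to compute a winding number along arcs of a curve, and along chords between points of equal ``level'' $\ell$. Ordinary bisection does not produce such chords. The next lemma replaces it, by applying the one-dimensional Borsuk--Ulam argument repeatedly.

\begin{lem}\label{lem:halve}
Let $\Lambda\ge2$, and let $\ell:[0,1]\to\R$ be $\Lambda$-Lipschitz with $\ell(0)=\ell(1)$. Let $\varphi$ be a real function on a set $D\subseteq[0,1]$ such that, whenever the arguments lie in $D$,
\begin{enumerate}[(a)]
\item $\varphi(1)=\varphi(0)+1$,
\item $|\varphi(t)-\varphi(t')|\le\Lambda|t-t'|$ if $|t-t'|\le1/\Lambda$,
\item $\dist(\varphi(t)-\varphi(t'),\Z)\le\Lambda|\ell(t)-\ell(t')|$.
\end{enumerate}
Suppose that a query at $t$ returns $\ell(t)$ and either returns $\varphi(t)$, with $t\in D$, or fails. Then a failing query can be found with a number of queries polynomial in $\log\Lambda$, all at dyadic points of length linear in $\log\Lambda$.
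\end{lem}

\begin{proof}
Let $r=\lceil\log_2(4\Lambda)\rceil$, and let $\gamma$ be the largest power of two with $\gamma\le2^{-r-3}\Lambda^{-2}$. We describe a procedure and derive a contradiction from the assumption that none of its queries fails.

A \emph{chain} is a cyclic list of intervals $[\alpha_i,\beta_i]\subseteq[0,1]$ with endpoints in $\gamma\Z$, all of which we query. Its length, weight and defect are
\[
L=\sum_i(\beta_i-\alpha_i),\quad w=\sum_i\bigl(\varphi(\beta_i)-\varphi(\alpha_i)\bigr),\quad \Delta=\sum_i|\ell(\beta_i)-\ell(\alpha_{i+1})| .
\]
By (c) we have $\dist(w,\Z)\le\Lambda\Delta$. We start with the chain $[0,1]$, which has $L=w=1$ and $\Delta=0$, and halve it $r$ times as follows.

Glue the intervals to a circle of length $L$. On this circle $\ell$ induces a right-continuous function $\tilde\ell$, which is $\Lambda$-Lipschitz apart from jumps of total size $\Delta$. The function $g(s)=\tilde\ell(s)-\tilde\ell(s+L/2)$ satisfies $g(L/2)=-g(0)$. So bisection finds $s\in\gamma\Z$ with $g(s)g(s+\gamma)\le0$, and then $|g(s)|\le\Delta+2\Lambda\gamma$. Cut the circle at $s$ and $s+L/2$. This gives two chains of length $L/2$ whose weights add up to $w$. Each has at most one interval more than the old chain, and defect at most $\Delta+|g(s)|\le2\Delta+2\Lambda\gamma$.

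During $r$ rounds all defects stay below $2^{r+1}\Lambda\gamma$, so all weights are within $1/4$ of an integer. If $|w|\ge3/4$, one half has weight at least $3/8$ in absolute value, and hence at least $3/4$. We keep this half. After $r$ rounds we have $|w|\ge3/4$ and $L\le1/(4\Lambda)$, which contradicts (b).
\end{proof}

Suppose that (T2) holds. Extend a basis of $\ran A^\top$ to one of $\ran A^\top+\ran B^\top$, and replace $T$ by its image under these linear forms, padded with zeros. Then $y=(u,v)\in\R^d\times\R^d$, and the payoffs are
\begin{equation}\label{eq:T2}
a(x)^\top u\qquad\text{and}\qquad b(x)^\top u+\tau(x)^\top v
\end{equation}
for linear maps $a,b,\tau:\R^m\to\R^d$. Strategies can be lifted back by linear programming.

\begin{prop}\label{prop:T2}
If (T2) holds with $d=2$, an equilibrium can be computed in polynomial time.
\end{prop}

\begin{proof}
We use \eqref{eq:T2}. Let $y(x)=\beta_T(b(x),\tau(x))$ be the smoothed best response \eqref{eq:smooth}, and let $F(x)\in\R^2$ be its $u$-part.

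\emph{Step 1: levels.} We assign to each $x\in S$ a level $\ell(x)\in\R$ and a point $x^*\in S$ such that $\ell$ is $O(1)$-Lipschitz, $x^*$ is an $O(1)$-Lipschitz function of $\ell(x)$ alone, and
\[
\tau(x^*)=\lambda\,\tau(x)\quad\text{for some }0\le\lambda=O(1).
\]
If $\tau$ vanishes at some $x_0\in S$, take $\ell=0$ and $x^*=x_0$. Otherwise a linear change of the coordinates $v$ achieves $\tau_1\ge1$ on $S$, and we take $\ell=\tau_2/\tau_1$. Linear-fractional programming gives a minimizer $x^-$ and a maximizer $x^+$ of $\ell$, which we choose equal if $\ell$ is constant. Let $x^*$ be the point of $[x^-,x^+]$ with $\ell(x^*)=\ell(x)$. The derivative of $\ell$ along this segment is $(\ell(x^+)-\ell(x^-))\,\tau_1(x^+)\tau_1(x^-)/\tau_1^2$. If $x^-\ne x^+$, its reciprocal is moderate, which gives the Lipschitz bound for $x^*$.

\emph{Step 2: the map $F$ on a segment $[x,x^*]$.} We claim that there is a $C=O(1)$ with the following property. Given $x$, we can in polynomial time either find a $2\delta$-equilibrium, or certify that $|F|\ge\delta/C$ on $[x,x^*]$ and find a ray $-\R_+\nu$ that $F$ avoids there.

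If $T$ has no point with $u=0$, there is a fixed $\nu$ with $\nu^\top u\ge1$ on $T$, and we are done. Otherwise let $(0,v^0)$ maximize $\tau(x)^\top v$ over $T\cap\{u=0\}$. A basic optimal dual solution gives a vector $\zeta$ with
\begin{equation}\label{eq:zeta}
\zeta^\top u+\tau(x)^\top(v-v^0)\le0\qquad\text{for all }(u,v)\in T .
\end{equation}
Since $x$ enters the dual only through its right-hand side $\tau(x)$, Cramer's rule gives $|\zeta|=O(1)$ uniformly in $x$.

Write $x_s=(1-s)x+sx^*$ for $s\in[0,1]$. Then $\tau(x_s)=\lambda_s\tau(x)$, where $\lambda_s\ge0$ is affine in $s$. By duality, one linear program minimizes over $s$ the regret of $(0,v^0)$ against $x_s$. If the minimum is at most $2\delta$, we have a $2\delta$-equilibrium, because player 1 is indifferent when $u=0$. Otherwise $y(x_s)$ earns at least $\delta$ more than $(0,v^0)$ against $x_s$, for every $s$. With \eqref{eq:zeta} this gives
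\[
G_s^\top F(x_s)\ge\delta,\qquad\text{where } G_s=b(x_s)-\lambda_s\zeta .
\]
As $|G_s|=O(1)$, the lower bound on $|F|$ follows. Moreover, $G_s$ runs through a segment that misses the origin. The point $\nu$ of this segment nearest to the origin satisfies $G_s^\top\nu>0$ for all $s$. Hence $F(x_s)\notin-\R_+\nu$.

\emph{Step 3: lifting the angle.} Let $c:\R/\Z\to\R^2$ traverse the boundary of $[-1,1]^2$ at constant speed, starting at a corner. For $u\ne0$ define $\arg u\in\R/\Z$ by $c(\arg u)=u/|u|_\infty$. For $t\in[0,1]$ let $x(t)$ be the smoothed maximizer \eqref{eq:smooth} of $a(x)^\top c(t)$ over $S$, and write $\ell(t)=\ell(x(t))$. If $F(x(t))$ is within $\delta$ of the ray $\R_+c(t)$, then $x(t)$ and $y(x(t))$ form an $O(\delta)$-equilibrium.

Let $D$ be the set of all $t$ such that
\begin{equation}\label{eq:D}
\dist\bigl(F(x(t)),\R_+c(t)\bigr)\ge\delta\qquad\text{and}\qquad |F|\ge\delta/C\ \text{ on }[x(t),x(t)^*].
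\end{equation}
For $t\in D$, take the representative of $\arg F(x(t))$ in the open interval $(t,t+1)$. Continue it along the segment to a representative $\varphi(t)\in\R$ of $\arg F(x(t)^*)$. For rational $t$, Step 2 lets us either find an $O(\delta)$-equilibrium, or confirm that $t\in D$ and compute $\varphi(t)$ exactly, using $-\R_+\nu$ as a branch cut. We regard the first outcome as a failing query.

It remains to check the assumptions of Lemma~\ref{lem:halve}. All maps involved have Lipschitz constants $O(1/\delta)$, including $\arg$ on the set $\{|u|\ge\delta/(2C)\}$. Property (a) follows from $x(1)=x(0)$. Property (c) holds because $\varphi(t)$ represents $\arg F(x(t)^*)$ and $x(t)^*$ is a Lipschitz function of $\ell(t)$. For (b), let $|t-t'|\le1/\Lambda$ with $\Lambda$ large. Between $t$ and $t'$ the bounds \eqref{eq:D} persist with $\delta/2$ in place of $\delta$. So the definition of $\varphi$ extends to this interval and gives a continuous lift of the Lipschitz map $t\mapsto\arg F(x(t)^*)$. Thus the lemma applies with $\Lambda=O(\delta^{-3})$, and it finds an $O(\delta)$-equilibrium.
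\end{proof}

\begin{prop}\label{prop:unique}
If $(A,B)$ is $1$-thin, uniqueness of the equilibrium can be decided in polynomial time.
\end{prop}

\begin{proof}
Let $S^*$ be the set of strategies of player 1 that occur in equilibria. It suffices to write $S^*$ as a union of a bounded number of polytopes. Linear programming then decides whether $S^*$ is a single point $x$. If so, the equilibria correspond to the best responses $y$ to $x$ for which $Ay$ lies in the normal cone of $S$ at $x$. These form a polytope, which we test in the same way.

If $sA+tB=0$ with $s,t>0$, then $S^*$ is the polytope of maximin strategies. If $A=0$, then $S^*=S$. Up to exchanging the players, only (T2) remains, and we use \eqref{eq:T2} with $d=1$. Let $S^\pm$ be the face of $S$ on which $\pm a$ is maximal. If $u$ does not vanish on $T$, then $S^*$ is $S^+$ or $S^-$, according to the sign of $u$.

Otherwise let $K$ be the union of the normal cones of $T$ at the endpoints of the segment $T\cap\{u=0\}$. An objective $(b,\tau)$ has a maximizer with $u=0$ exactly if it lies in $K$. For fixed $\tau$, the $u$-coordinates of the maximizers depend monotonically on $b$, and they include $0$ for some $b$ by linear programming duality. So there is a maximizer with $\pm u\ge0$ exactly if $(b,\tau)\in K\pm\R_+e_1$. Consequently $S^*$ is the union of the sets
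\[
\{x\in S\mid(b(x),\tau(x))\in K\},\qquad \{x\in S^\pm\mid(b(x),\tau(x))\in K\pm\R_+e_1\},
\]
that is, of at most six polytopes.
\end{proof}

\section{Hardness for all other pairs}\label{sec:hard}

In this section $(A,B)$ is fixed, and $O(\cdot)$ hides constants that depend only on this pair. The whole hard instance must be stored in $S$ and $T$. We write $\Gamma=\{0,\dots,N\}^d$, where $N=2^k-1$ and $k\ge2$. Circuits output numbers in binary fixed-point notation.

The first lemma stores the table of a circuit in a polytope. It combines a deformed cube in the style of \cite{Murty,BN} with the usual linear relaxation of a circuit \cite{Yannakakis}. The relaxation has unwanted vertices. Treating the parity classes of $\Gamma$ separately ensures that these are never close to optimal.

\begin{lem}\label{lem:table}
Let $M$ be a fixed diagonal $d\times d$ matrix with positive diagonal, and let $g:\Gamma\to\Q^l$ be given by a Boolean circuit. Put $v(z)=(z,\frac12z^\top Mz,g(z))$. In polynomial time we can compute $\kappa>0$ and a polytope $R$ that contains all $v(z)$, $z\in\Gamma$, and all of whose other vertices $(p,s,f)$ satisfy
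\[
c^\top p-s\le\max_{z\in\Gamma}\bigl(c^\top z-\tfrac12z^\top Mz\bigr)-\kappa\qquad\text{for all }c\in\R^d .
\]
\end{lem}

\begin{proof}
With $t_0=0$, define $K\subseteq\R^{k-1}$ by
\[
|t_i|\le t_{i-1}+2^{i-1},\qquad i=1,\dots,k-1 .
\]
By induction $|t_i|\le2^i-1$, so every right-hand side is at least one. The vertices of $K$ are therefore given by $t_i=\sigma_i(t_{i-1}+2^{i-1})$ with arbitrary signs $\sigma_i$. Again by induction, $t_{k-1}$ maps the vertices bijectively to the odd integers in $(-2^{k-1},2^{k-1})$. At every vertex,
\[
t_{k-1}^2=\sum_{i=1}^{k-1}\bigl(2^it_{i-1}+4^{i-1}\bigr),
\]
which is affine in $t$. So for each $\pi\in\{0,1\}^d$ there is an affine map that sends the vertices of $K^d$ bijectively to the points $(z,\frac12z^\top Mz)$ with $z\in\Gamma$ and $z\equiv\pi \pmod 2$.

In each factor $K$ add variables $\beta_i\in[0,1]$ with
\[
\beta_i\le t_{i-1}+2^{i-1}+t_i,\qquad 1-\beta_i\le t_{i-1}+2^{i-1}-t_i .
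\]
At a vertex these force $\beta_i=(1+\sigma_i)/2$. Take a circuit that computes $g(z)$ from these bits, and add a variable $\omega$ for each gate. For the negation of $\alpha$ require $\omega=1-\alpha$. For the conjunction of $\alpha$ and $\alpha'$ require $\max\{0,\alpha+\alpha'-1\}\le\omega\le\min\{\alpha,\alpha'\}$. The resulting polytope $L_\pi$ has exactly one point above each vertex of $K^d$. We extend the affine map by reading off the output gates, so that it sends these points to the points $v(z)$. Let $R$ be the convex hull of the images of the $2^d$ polytopes $L_\pi$.

Any other vertex $(p,s,f)$ of $R$ comes from a vertex of some $L_\pi$ whose $t$-part is not a vertex of $K^d$. This $t$-part has polynomial length. Its distance from every vertex of $K^d$ is thus at least some $\gamma$ with $1/\gamma$ moderate. Hence $(p,s)$ is a convex combination of points $(z,\frac12z^\top Mz)$ of one parity class, in which no weight exceeds $1-\gamma/\diam K^d$.

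Fix $c$, and let $\mu$ be the least diagonal entry of $M$. Two distinct points $z,z'$ of one class have their midpoint in $\Gamma$. There the objective $c^\top z-\frac12z^\top Mz$ exceeds its average over $z$ and $z'$ by $\frac18(z-z')^\top M(z-z')\ge\mu/2$. So all points of the class but one are at least $\mu/2$ below the maximum. Any positive $\kappa\le\mu\gamma/(2\diam K^d)$ will do.
\end{proof}

For $d=1$ we reduce from unsatisfiability. Given a Boolean formula, read its assignments as integers $i\ge0$, and let $\Sigma$ be the set of all $2i+2$ with $i$ satisfying. We take $N$ larger than $2i+2$ for every assignment $i$. Membership in $\Sigma\subseteq\Gamma$ is decided by a circuit of polynomial size.

For type (I), one player evaluates a function and the other supplies its argument. This division of roles is in the spirit of \cite{Mehta}.

\begin{prop}\label{prop:hardI}
Let $(A,B)$ be of type (I). If $d=2$, then $\Find(A,B)$ is PPAD-hard. If $d=1$, then $\Unique(A,B)$ is coNP-hard.
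\end{prop}

\begin{proof}
Take $R$ from Lemma~\ref{lem:table} for $M=I_d$ and a map $g:\Gamma\to\Z^d$. With the matrices of Proposition~\ref{prop:I}, put
\[
S=\{X(p,1)\mid p\in[0,N]^d\},\qquad T=\{W(q,-s)+Yf\mid(q,s,f)\in R\}.
\]
The strategy $X(p,1)$ determines $p$. Player 1 receives $p^\top f$ plus a term independent of $p$, and player 2 receives $p^\top q-s$. By the lemma, the best responses to $p$ are the convex combinations of the points $v(z)$ with $z\in\Gamma$ nearest to $p$.

For $d=2$ let $g=h$ be as in Theorem~\ref{thm:CD}, and consider an equilibrium. If $f_j>0$, then $p_j=N$. All nearest grid points then have $z_j=N$, and \eqref{eq:inward} gives $f_j\le0$, a contradiction. In the same way $f_j<0$ is impossible. So $f=0$, and any cell containing $p$ is trichromatic.

For $d=1$ let $g=0$ on $\Sigma$ and $g=-1$ elsewhere. For each $z\in\Sigma\cup\{0\}$, the choices $p=z$ and $v(z)$ form an equilibrium. If $\Sigma$ is empty, every best response has $f=-1$, so $p=0$ and $v(0)$ form the only equilibrium.
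\end{proof}

For the remaining constructions let $(A,B)$ be of type (II), with $X,Y,M$ as in Proposition~\ref{prop:II}. The spare rank of each matrix provides a private cost for its player, if we use very small strategy sets near suitable base points.

\begin{lem}\label{lem:zoom}
Given polytopes $P,Q\subseteq\R^d\times\R$ and $\vartheta>0$, we can compute in polynomial time injective affine images $S$ of $P$ and $T$ of $Q$ with the following property. Up to a positive factor and terms that the respective player cannot influence, the payoffs of $(A,B;S,T)$ at $(p,s)\in P$ and $(q,r)\in Q$ are within $\vartheta$ of
\[
p^\top q-s\qquad\text{and}\qquad p^\top Mq-r .
\]
\end{lem}

\begin{proof}
Since $\rank A>d$, there is a $y_0$ with $X^\top Ay_0=0$ and $Ay_0\ne0$. Choose $x_1$ with $x_1^\top Ay_0=1$. In the same way choose $x_0,y_1$ with $x_0^\top BY=0$ and $x_0^\top By_1=1$. For $0<\eta\le1$ put
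\[
x=x_0+\eta Xp-\eta^2s\,x_1,\qquad y=y_0+\eta Yq-\eta^2r\,y_1 .
\]
These maps are injective because $x_1\notin\ran X$ and $y_1\notin\ran Y$. Expanding gives
\[
\eta^{-2}(x-x_0)^\top Ay=p^\top q-s+\eta E_1,\qquad \eta^{-2}x^\top B(y-y_0)=p^\top Mq-r+\eta E_2 ,
\]
where $|E_1|$ and $|E_2|$ have a moderate bound on $P\times Q$ that is independent of $\eta$. It remains to choose $\eta$ small.
\end{proof}

We next build a game in which the players try to match each other on two interlaced grids. Each player is then nearly indifferent between neighbouring points, so an arbitrarily small perturbation decides the direction in which the pair drifts.

Let circuits compute $a,b:\Gamma\to\Q$ and $\alpha:\Gamma\to\Q^d$. Let $0<\delta\le1$ and $o=(\frac12,\dots,\frac12)$. Apply Lemma~\ref{lem:table} once to $I_d$ and $g(z)=(\alpha(z),z^\top\alpha(z)+a(z))$, and once to $M$ and $g=b$. This gives polytopes $R,R'$, and we let $\kappa$ be the smaller of the two gaps. For $\varepsilon>0$ put
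\begin{align*}
P&=\{(p+\varepsilon f,\ s+\varepsilon f')\mid(p,s,f,f')\in R\},\\
Q&=\{(q+o,\ r+o^\top Mq+\varepsilon f)\mid(q,r,f)\in R'\}.
\end{align*}
The \emph{grid game} is the game of Lemma~\ref{lem:zoom} for $P$, $Q$ and $\vartheta=\varepsilon\delta$. We identify a grid point $z$ with the strategy given by $v(z)$. Up to the error $\vartheta$ and terms that the player cannot influence, the grid point $z$ of player 1 against $(q,r)\in Q$ and the grid point $w$ of player 2 against $(p,s)\in P$ earn
\begin{align}
\pi_1(z)&=-\tfrac12|z-q|^2+\varepsilon\bigl(\alpha(z)^\top(q-z)-a(z)\bigr),\label{eq:pi1}\\
\pi_2(w)&=-\tfrac12(w+o-p)^\top M(w+o-p)-\varepsilon b(w).\label{eq:pi2}
\end{align}

The objects $R$, $R'$ and $\kappa$ do not depend on $\varepsilon$. We can therefore choose $\varepsilon$, with $1/\varepsilon$ moderate, so that two conditions hold. First, $\varepsilon|\alpha|_\infty\le1/8$ on $\Gamma$. Second, everywhere on $R$ and $R'$, a player's own $\varepsilon$-terms and the error $\vartheta$ together change that player's payoff by less than $\frac18\min\{\kappa,1,\mu_1,\mu_d\}$.

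By Lemma~\ref{lem:table}, every best response is then a convex combination of grid points that are best responses. Comparing a grid point with its neighbours in \eqref{eq:pi1} and \eqref{eq:pi2} shows that such points satisfy
\begin{equation}\label{eq:near}
|z-q|_\infty\le\tfrac34,\qquad |w+o-p|_\infty\le\tfrac34 .
\end{equation}
The neighbours needed here exist, because $q\in[\frac12,N+\frac12]^d$, and because $p\in[-\frac18,N+\frac18]^d$ whenever player 1 uses a convex combination of grid points.

\begin{lem}\label{lem:drift}
There is a constant $C$, depending only on $M$, with the following property. Let $I,J\subseteq\Gamma$ be the grid points used by players 1 and 2 in an equilibrium of the grid game. Fix $z^0\in I$ and $j\le d$. Suppose that $\phi\in\R$ and $\alpha^0\in\R^d$ satisfy
\begin{gather*}
|\alpha(z)-\alpha^0|_\infty\le\delta,\qquad |a(z+e_j)-a(z)-(\phi-\alpha^0_j)|\le\delta,\\
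|\mu_j^{-1}(b(z+e_j)-b(z))-(\phi+\alpha^0_j)|\le\delta
\end{gather*}
whenever the arguments lie in $\Gamma$ and within maximum distance $3$ of $z^0$. If $\phi>C\delta$, all points of $I\cup J$ have $j$-th coordinate $0$. If $\phi<-C\delta$, they all have $j$-th coordinate $N$.
\end{lem}

\begin{proof}
Since $p$ is within $1/8$ of $\conv I$, the bounds \eqref{eq:near} show that $I\cup J$ lies within maximum distance $2$ of $z^0$. For arguments within distance $3$, formulas \eqref{eq:pi1} and \eqref{eq:pi2} give
\begin{align}
\pi_1(z)-\pi_1(z-e_j)&=q_j-z_j+\tfrac12-\varepsilon\bigl(\phi+O(\delta)\bigr),\label{eq:d1}\\
\mu_j^{-1}\bigl(\pi_2(w)-\pi_2(w-e_j)\bigr)&=p_j-w_j-\varepsilon\bigl(\phi+\alpha^0_j+O(\delta)\bigr).\label{eq:d2}
\end{align}
The error $\vartheta=\varepsilon\delta$ can be absorbed in the $O(\delta)$ terms.

Let $\phi>C\delta$, and take $z\in I$ and $w\in J$ with largest $j$-th coordinates. Then
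\[
q_j\le w_j+\tfrac12,\qquad p_j\le z_j+\varepsilon(\alpha^0_j+\delta).
\]
If $z_j>0$, the optimality of $z$ and \eqref{eq:d1} give $q_j>z_j-\frac12$, so $w_j\ge z_j$. This inequality also holds if $z_j=0$. If $w_j>0$, the optimality of $w$ and \eqref{eq:d2} give $z_j>w_j$, a contradiction. Hence $w_j=z_j=0$.

Let $\phi<-C\delta$, and take $z$ and $w$ with smallest $j$-th coordinates. Then
\[
q_j\ge w_j+\tfrac12,\qquad p_j\ge z_j+\varepsilon(\alpha^0_j-\delta).
\]
If $w_j<N$, then \eqref{eq:d2} at $w+e_j$ gives $z_j<w_j+1$. So $z_j\le w_j$ in any case. If $z_j<N$, then \eqref{eq:d1} at $z+e_j$ gives $q_j<z_j+\frac12$ and thus $w_j<z_j$, a contradiction. Hence $z_j=w_j=N$.
\end{proof}

For $d=2$, the drift can imitate a planar vector field whose components are partial derivatives of two computable functions. A \emph{$\delta$-system} consists of a number $L$, functions $u_1,u_2:[0,1]^2\to\R$ and $L$-Lipschitz maps $g_1,g_2:[0,1]^2\to\R^2$, all computable in polynomial time, such that
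\begin{equation}\label{eq:system}
|u_i(y+te_j)-u_i(y)-t\,g_{ij}(y)|\le t(\delta+Lt)
\end{equation}
for all $i,j$ and $t>0$ with both points in the square. Its \emph{field} is $F=(g_{11},g_{22})$.

\begin{lem}\label{lem:system}
Let $d=2$. There is a constant $C'$ such that, for $\delta\le1/C'$, finding a $C'\delta$-stationary point for the field of a $\delta$-system reduces to $\Find(A,B)$. If $\mu_1=\mu_2$, we assume here that $u_1=u_2$ and $g_1=g_2$.
\end{lem}

\begin{proof}
By assumption there are fixed linear combinations $\bar a,\bar b$ of $u_1,u_2$ with $\bar a+\bar b/\mu_j=2u_j$ for $j=1,2$. Let $\bar a',\bar b'$ be the same combinations of $g_1,g_2$, and put $\bar\alpha=F-\bar a'$. Then
\[
\bar a'_j=F_j-\bar\alpha_j,\qquad \bar b'_j/\mu_j=F_j+\bar\alpha_j .
\]
Take $N\ge L/\delta$. Let $a(z)$, $b(z)$ and $\alpha(z)$ be $N\bar a(z/N)$, $N\bar b(z/N)$ and $\bar\alpha(z/N)$, rounded with error at most $\delta$. By \eqref{eq:system}, the assumptions of Lemma~\ref{lem:drift} hold at every $z^0\in\Gamma$ and for both $j$, with $\phi=F_j(z^0/N)$, $\alpha^0=\bar\alpha(z^0/N)$ and some $\delta'=O(\delta)$ in place of $\delta$.

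Form the grid game for $\delta'$. In any equilibrium, $z^0/N$ is $C\delta'$-stationary for every $z^0\in I$. We find such a point by testing the grid points within maximum distance $2$ of $p$.
\end{proof}

A general vector field has no efficiently computable antiderivatives. We get around this by rotating the field back and forth so rapidly that it averages to zero. This is the corrugation device of convex integration \cite{Gromov}. For the related zero-sum case $u_2=-u_1$, CLS-hardness is shown in \cite{KPSZ}.

\begin{lem}\label{lem:corr}
For every fixed $\delta>0$, it is PPAD-hard to find a $\frac1{40}$-stationary point for the field of a $\delta$-system.
\end{lem}

\begin{proof}
We work on $[-4,4]^2$. Rescaling this square to $[0,1]^2$ and dividing the $u_i$ by $8$ affects only $L$.

Place the grid of Theorem~\ref{thm:CD} on $[-1,1]^2$, and let $G$ be the bilinear interpolation of $-h$. For $|y|_\infty\ge1$ put
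\[
G(y)=(1-\lambda)\,G(y/|y|_\infty)+\lambda y,\qquad\lambda=\min\{1,|y|_\infty-1\}.
\]
For such $y$ we have $|G(y)|_\infty\ge\lambda$ by \eqref{eq:inward}, and also $|G(y)|_\infty\ge\frac13-3\lambda$. Hence $|G|\ge\frac1{12}$ everywhere outside the trichromatic cells. The map $G$ has a moderate Lipschitz constant, and $G(y)=y$ for $|y|_\infty\ge2$.

Let $\chi(y)=\min\{1,\max\{0,9-|y|^2\}\}$. Where $\chi<1$ we have $G(y)=y$. Therefore
\[
(1-\chi)G=\nabla\psi,\qquad \psi(y)=\tfrac12\int_0^{|y|^2}\min\{1,\max\{0,t-8\}\}\,dt .
\]
Identify $\R^2$ with $\mathbb C$. Let $\sigma$ be the triangle wave with period $4$, range $[-1,1]$ and $\sigma(1)=1$. The function $\omega=1-2|\sigma|+\mathrm i\sigma$ has mean zero, so $\Omega(t)=\int_0^t\omega$ is periodic and piecewise quadratic. With $\theta=K(y_1+y_2)$, define
\[
u_1+\mathrm iu_2=(1+\mathrm i)\psi+K^{-1}\Omega(\theta)\chi G,\qquad g_{1j}+\mathrm ig_{2j}=(1+\mathrm i)\partial_j\psi+\omega(\theta)\chi G .
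\]
On every line in direction $e_j$, the derivative of the first expression differs from the second by $K^{-1}\Omega(\theta)\partial_j(\chi G)$ almost everywhere. For a suitable moderate $K$ this is at most $\delta$ in absolute value. So \eqref{eq:system} holds with a moderate $L$. The field is
\[
F=(1-\chi+\chi\omega(\theta))\,G=\bigl(1-2\chi|\sigma(\theta)|+\mathrm i\chi\sigma(\theta)\bigr)\,G .
\]
Since $(1-2s)^2+s^2\ge\frac15$ for all $s$, we have $|G|\le\sqrt5\,|F|$.

On the boundary of $[-4,4]^2$ we have $F(y)=y$, so no boundary point is $\frac1{40}$-stationary. At an interior $\frac1{40}$-stationary point, $|G|\le\sqrt{10}/40<\frac1{12}$. Such a point lies in a trichromatic cell.
\end{proof}

We can now prove the classification.

\begin{thm}\label{thm:main}
Let $A,B\in\Q^{m\times n}$.
\begin{enumerate}[(i)]
\item If $(A,B)$ is $2$-thin, then $\Find(A,B)$ can be solved in polynomial time. Otherwise it is CLS-complete if $B$ is a positive multiple of $A$, and PPAD-complete if it is not.
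\item If $(A,B)$ is $1$-thin, then $\Unique(A,B)$ can be decided in polynomial time. Otherwise it is coNP-complete.
\end{enumerate}
All upper bounds hold even if $A$ and $B$ are part of the input.
\end{thm}

\begin{proof}
Membership in PPAD, CLS and coNP is Proposition~\ref{prop:member}.

(i) Let $(A,B)$ be $2$-thin. If one of the matrices has rank at most one, use Proposition~\ref{prop:T1}. If (T2) or (T3) holds, use Proposition~\ref{prop:T2}; this includes the case $\rank A=\rank B=2$. In the remaining case, $\rank(A+t_0B)\le1$ for some $t_0>0$, and $A$ or $B$ has a nonzero $3\times3$ minor. The corresponding minor of $A+tB$ is a nonzero rational polynomial of degree at most three, with a multiple root at $t_0$. So $t_0$ is rational and easy to compute, and Proposition~\ref{prop:T1} applies.

Let $(A,B)$ not be $2$-thin. For type (I), the matrix $B$ is not a multiple of $A$, and Proposition~\ref{prop:hardI} applies. For type (II), suppose first that $B$ is a multiple of $A$, necessarily a positive one. An instance of Theorem~\ref{thm:FGHS} is a $\delta$-system for every $\delta>0$, with $u_1=u_2=u$ and $g_1=g_2=\nabla u$. So Lemma~\ref{lem:system} with $\delta=\min\{\rho,1\}/C'$ gives CLS-hardness. If $B$ is not a multiple of $A$, we can take $\mu_1\ne\mu_2$. Then Lemmas~\ref{lem:system} and~\ref{lem:corr} with $\delta=1/(40C')$ give PPAD-hardness.

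(ii) By Propositions~\ref{prop:unique} and~\ref{prop:hardI}, only type (II) with $d=1$ remains. Consider the grid game with
\[
\alpha=0,\qquad a(z)=z,\qquad b(w)=\begin{cases}\mu_1(w-2)&\text{if }w\in\Sigma,\\ \mu_1w&\text{otherwise,}\end{cases}
\]
and with a constant $\delta<\min\{1/C,\,1/2,\,\mu_1/2\}$. If $\Sigma$ is empty, Lemma~\ref{lem:drift} with $\phi=1$ and $\alpha^0=0$ shows that $I=J=\{0\}$ in every equilibrium.

Conversely, let both players choose the same $z\in\Sigma\cup\{0\}$, so that $p=z$ and $q=z+\frac12$. By \eqref{eq:near}, the only rival of $z$ for player 1 is $z+1$, which is worse by at least $\varepsilon-2\vartheta>0$. The only rival for player 2 is $z-1$. It is absent if $z=0$, and it is worse by at least $\mu_1\varepsilon-2\vartheta>0$ if $z\in\Sigma$. So each $z\in\Sigma\cup\{0\}$ gives an equilibrium. Hence the equilibrium is unique exactly if the formula is unsatisfiable.
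\end{proof}

The algorithms are uniform, while a single pair suffices for hardness. The theorem therefore also classifies every class of constrained games that is defined by a condition on the payoff matrices. Part (ii) has the following consequence for computing all extremal equilibria in the sense of \cite{FLR}.

\begin{cor}\label{cor:enum}
Let $(A,B)$ be a fixed pair that is not $1$-thin. Unless $\mathrm P=\mathrm{NP}$, the extremal equilibria of $(A,B;S,T)$ cannot be listed in time polynomial in the combined length of the input and the output.
\end{cor}

\begin{proof}
Every equilibrium is a convex combination of extremal ones \cite[Section~3]{FLR}. So the equilibrium is unique exactly if the list has one entry, and this entry then has polynomial length. Running the listing algorithm for polynomially many steps would decide $\Unique(A,B)$.
\end{proof}

\section{Examples}\label{sec:ex}

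\begin{ex}
All $2\times2$ pairs are $2$-thin. For $A=I_3$, every possible combination of the cases of Theorem~\ref{thm:main} occurs with a diagonal matrix $B$:
\[
\begin{array}{l|l|l}
B&\Find(I_3,B)&\Unique(I_3,B)\\ \hline
-I_3&\text{polynomial}&\text{polynomial}\\
-\diag(1,1,2)&\text{polynomial}&\text{coNP-complete}\\
-\diag(1,2,3)&\text{PPAD-complete}&\text{coNP-complete}\\
\phantom{-}I_3&\text{CLS-complete}&\text{coNP-complete}\\
\phantom{-}\diag(1,1,2)&\text{PPAD-complete}&\text{coNP-complete}
\end{array}
\]
In the third row the players have opposite interests in each of three coordinates and differ only in the weights they give them. This is already as hard as an arbitrary bi-matrix game.
\end{ex}

\begin{ex}
Let $A=\diag(1,1,0,0)$. By (T2), $\Find(A,B)$ is polynomial for every $4\times4$ matrix $B$, although for $B=I_4$ the matrix $A+tB$ is invertible for all $t>0$. With one more coordinate, that is, for $A=\diag(1,1,0,0,0)$ and $B=I_5$, the problem is PPAD-complete.
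\end{ex}

\begin{ex}
The experiments in \cite{FLR} use payoff matrices that are products of random factors, with ranks $r_A,r_B\ge1$. For generic factors and $m,n\ge r_A+r_B$, all three numbers displayed in the introduction equal $r_A+r_B$ for $t\ne0$. Under arbitrary polytope constraints, an equilibrium can thus be found in polynomial time if $\min\{r_A,r_B\}=1$ or $r_A=r_B=2$. In all other cases the problem is PPAD-complete. The choice $r_A=r_B=2$ made in those experiments lies exactly at the limit of tractability. By Corollary~\ref{cor:enum}, listing all extremal equilibria under such constraints is already intractable when $r_A+r_B\ge3$.
\end{ex}

\end{document}
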